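\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Lz}{\mathsf{L}}
\newcommand{\Rz}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Empirical Risk Minimization with Monotone Divergence Regularization:
All Solutions and the Exact Price of Leaving the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical risk minimization (ERM) over probability measures is studied for every
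regularizer that obeys the data processing inequality and is lower semicontinuous
in total variation. Convexity and differentiability are not required, and the
empirical risk need only be measurable. All solutions are characterized, and a
necessary and sufficient condition for existence is given. For $f$-divergences the
condition is explicit, which answers a question of Daunas, Esnaola, Perlaza, and
Poor. For the reverse relative entropy (Type-II regularization), the result corrects
and completes their main theorem: the solution need not collapse into the support of
the reference measure. For every such divergence and losses in $[0,1]$, the largest
mass that a solution can place outside that support is shown to equal the limit of
the worst-case generalization gap. Hence, a single threshold on the regularization
factor $\lambda$ governs existence, support collapse, and generalization. Finally,
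the worst-case gap of Type-II regularization with $n$ data points is shown to be
$(1+o(1))\max\{1-\lambda,\,1/(4n\max\{1,\lambda\})\}$, uniformly in $\lambda$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{randomized} learning algorithm maps a dataset to a probability
measure $P$ on a set of models. A standard design, rooted in empirical risk
minimization (ERM), selects the measure that minimizes the expected empirical risk
plus $\lambda$ times a divergence from a reference measure $Q$. When the divergence
is the relative entropy $\KL(P\|Q)$, the problem is known as Type-I ERM with relative
entropy regularization (ERM-RER). Its solution is a Gibbs measure \cite{perlaza},
whose generalization gap for bounded losses and $n$ data points is $O(1/(n\lambda))$
\cite{xu}. A Gibbs measure never selects a model outside the support of $Q$. This
raises two questions: whether another divergence can do so, and at what cost.

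\subsection{Motivation}

Daunas, Esnaola, Perlaza, and Poor \cite{source} study the Type-II ERM-RER problem,
in which the regularizer is $\KL(Q\|P)$. Let $\Lz$ be the empirical risk. Their main
theorem states that if $\lambda/(\beta+\Lz)$ is a positive probability density with
respect to $Q$ for some real $\beta$, then it defines the unique solution. They
conclude that the solution always collapses into the support of $Q$. In \cite{fdr},
the formula is extended to strictly convex and differentiable $f$-divergences, with
the domain restricted to $P\ll Q$ and with the existence of $\beta$ again assumed.
The existence of a solution without these assumptions is stated there as an open
problem.

Convex analysis gives a different picture, in which minimizers of entropy functionals
may have singular parts \cite{borwein}. For the reverse relative entropy, mass outside
the support is also familiar in bandit problems \cite{honda}, \cite[App.~E.2]{zhao}.
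For $f$-divergences, the optimal value is computed in \cite{agrawal}. The closest
result is due to Terj\'ek \cite[Props.~1 and 2]{terjek}, who characterizes the optimal
measures, singular part included, for Lipschitz functions on compact metric spaces.
Under the constraint $P\ll Q$, attainment is studied in \cite{csiszar} for strictly
convex integrands and in \cite{picard} for differentiable ones. These results rely on
convex duality for integral functionals. For more general divergences,
\cite[Thm.~1]{mildner} proves existence when the loss is coercive and lower
semicontinuous, without giving the form of the solutions. Identities for the
generalization error of $f$-divergence regularization appear in \cite{gen}, under the
assumptions of \cite{fdr}, which exclude singular parts.

\subsection{Contributions}

This paper replaces \cite[Thm.~1]{source} by a result that holds for all monotone
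divergences, and determines when its conclusion on the support is valid.
\begin{itemize}
\item Theorem~\ref{T1}, in Section~\ref{SecSolution}, gives the optimal value, the set
of solutions, and an exact existence criterion for every monotone divergence, convex
or not.
\item Theorem~\ref{T2}, in Section~\ref{SecNorm}, makes these explicit for every
$f$-divergence and settles the existence problem in \cite{fdr} for the regularized
formulation. Its Type-II case shows that \cite[Thm.~1]{source} is false as stated and
identifies the range of $\lambda$ in which its formula holds. The shape of the
solutions agrees with \cite{terjek} and is not claimed as new in the compact Lipschitz
setting.
\item Theorem~\ref{T3}, in Section~\ref{SecProp}, shows that for every monotone
divergence, the largest mass that can leave the support of $Q$ equals the limiting
worst-case generalization gap. Existence, support collapse, and distribution-free
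generalization thus share one threshold.
\item Theorem~\ref{T4}, in the same section, determines the worst-case gap of Type-II
regularization, including its leading constant, uniformly in $\lambda$.
\end{itemize}
Section~\ref{SecERM} states the problem and Section~\ref{SecFinal} closes with some
remarks. The longer proofs are in the appendices. Result numbers in \cite{source}
refer to its arXiv version.

\section{Empirical Risk Minimization}\label{SecERM}

Let $\M\subseteq\mathbb{R}^d$ be a Borel set of models, and let $\triangle(\M)$ be the
set of Borel probability measures on it. Let $\mathcal{Z}$ be a measurable space of
data points and $\ell:\M\times\mathcal{Z}\to[0,\infty)$ a measurable loss. For a
dataset $z=(z_1,\dots,z_n)$, the empirical risk and its expectation under
$P\in\triangle(\M)$ are
\begin{equation}
\Lz_z(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \Rz_z(P)=\int\Lz_z\dd P .
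\end{equation}
The subscript $z$ is dropped when the dataset is fixed. Let
\begin{equation}
m=\inf_{\theta\in\M}\Lz(\theta),\qquad \T=\{\theta\in\M:\Lz(\theta)=m\}.
\end{equation}
The set $\T$ of ERM solutions may be empty. Given the reference measure
$Q\in\triangle(\M)$, the Lebesgue decomposition of $P$ is written $P=gQ+P_s$, with
$P_s\perp Q$. Logarithms are natural, $0\cdot\infty=0$, $\delta_\theta$ is a point
mass, and $x^+=\max\{x,0\}$.

\subsection{Monotone Divergences}

\begin{definition}\label{DefD}
A \emph{monotone divergence} $\D$ assigns a value $\D(P\|Q)\in[0,\infty]$ to each pair
of probability measures on a common Borel subset of a Euclidean space, in such a way
that:
\begin{itemize}
\item[(a)] $\D(Q\|Q)=0$;
\item[(b)] $\D(PK\|QK)\le\D(P\|Q)$ for every Markov kernel $K$;
\item[(c)] $\D(P\|Q)\le\liminf_k\D(P_k\|Q_k)$ whenever $P_k\to P$ and $Q_k\to Q$ in
total variation.
\end{itemize}
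\end{definition}

Let $f:(0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$. Set $f(0)=f(0^+)$ and
$\kappa=\lim_{u\to\infty}f(u)/u$, both possibly $+\infty$. The $f$-divergence
\begin{equation}\label{EqDf}
\D_f(P\|Q)=\int f(g)\dd Q+\kappa P_s(\M)
\end{equation}
is a monotone divergence \cite{liese}, and so is every R\'enyi divergence of positive
order \cite{erven}. The class is closed under exchange of the arguments, sums, suprema,
finite minima, and continuous nondecreasing transformations that fix zero. It therefore
contains divergences that are neither integral functionals nor convex in $P$.

\subsection{The Regularized Problem}

Given $Q$, a monotone divergence $\D$, and $\lambda>0$, the problem of interest is
\begin{equation}\label{EqOP}
\min_{P\in\triangle(\M)}\J(P),\qquad \J(P)=\Rz(P)+\lambda\D(P\|Q).
\end{equation}
The only standing assumption is that $\J$ is not identically infinite. It holds, for
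instance, when $\Rz(Q)<\infty$.

The choice $f(u)=u\log u$ gives the Type-I problem. The choice $f(u)=-\log u$ gives
$\D_f(P\|Q)=\KL(Q\|P)$. This value is infinite unless $Q\ll P$, so \eqref{EqOP} is then
exactly the Type-II problem of \cite{source}.

\begin{example}\label{Ex}
Let $\M=\{0,1\}$, $\Lz(\theta)=\theta$, and $Q=\delta_1$. For $\lambda=1/2$, the
hypothesis of \cite[Thm.~1]{source} holds with $\beta=-1/2$. That theorem returns
$P=Q$, whose objective value is $1$. However, the uniform measure is feasible and has
objective value $(1+\log2)/2<1$.
\end{example}

The gap lies in the proof of \cite[Lemma~3]{source}. There, a measure with mass
$\alpha$ on the support of $Q$ is compared with its normalized restriction $V_1$ to
that support, and its objective is bounded below by
$\alpha\Rz(V_1)+\lambda\KL(Q\|V_1)$. For $\alpha<1$, this bound can be smaller than the
objective at $V_1$.

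\section{The Solution to the Regularized Problem}\label{SecSolution}

Let $\Cs$ be the set of continuous, concave, nondecreasing functions
$C:[0,1]\to[0,1]$ with $C(1)=1$. Let $U$ be the uniform measure on $[0,1]$. For
$C\in\Cs$ with right derivative $C'$, define
\begin{equation}
\nu_C=C(0)\delta_0+C'U,\qquad \D[C]=\D(\nu_C\|U).
\end{equation}
The \emph{Lorenz curve} of $P=gQ+P_s$ is the element of $\Cs$ given by
\begin{equation}
C_P(u)=P_s(\M)+\int_0^u\gamma(t)\dd t,
\end{equation}
where $\gamma$ is the nonincreasing function whose law under $U$ is the law of $g$
under $Q$. The learning problem enters through the distribution function
$F(t)=Q(\Lz-m\le t)$ and the functional
\begin{equation}\label{Eqj}
j_F(C)=\int_0^\infty\big(1-C(F(t))\big)\dd t+\lambda\D[C].
\end{equation}
A curve $C\in\Cs$ and a measure $S\in\triangle(\M)$ determine the measure
\begin{equation}\label{EqPCS}
P_{C,S}=g_CQ+C(0)S,\qquad
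g_C(\theta)=\int_0^1C'\big((1-x)F(t^-)+xF(t)\big)\dd x\ \Big|_{t=\Lz(\theta)-m}.
\end{equation}
The function $g_C$ is defined $Q$-almost everywhere and is a nonincreasing function of
the empirical risk.

\begin{theorem}\label{T1}
Let $\D$ be a monotone divergence. The set $\Cs^\star$ of minimizers of $j_F$ on $\Cs$
is nonempty, and $\inf\J=m+\min j_F$. Moreover:
\begin{itemize}
\item[(a)] A measure $P$ solves \eqref{EqOP} if and only if $C_P\in\Cs^\star$ and
\begin{equation}\label{EqAlign}
P(\Lz\le m+t)=C_P(F(t))\quad\text{for all }t\ge0 .
\end{equation}
In that case, $P_s$ is concentrated on $\T$.
\item[(b)] If $C\in\Cs^\star$, and either $C(0)=0$ or $S(\T)=1$, then $P_{C,S}$ solves
\eqref{EqOP}.
\item[(c)] A solution exists if and only if $\T\neq\emptyset$ or $C(0)=0$ for some
$C\in\Cs^\star$.
\end{itemize}
\end{theorem}

Three lemmas prepare the proof. The first is a form of two classical facts. One is the
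Neyman--Pearson lemma. The other is that a divergence obeying data processing depends
only on the testing curve of its arguments \cite{blackwell}, \cite[Prop.~B.1]{dong}.

\begin{lemma}\label{L1}
Every $P\in\triangle(\M)$ satisfies $\D(P\|Q)=\D[C_P]$. Furthermore, for every Borel
set $A$,
\begin{equation}\label{EqNP}
P(A)\le C_P(Q(A))-P_s(\M\setminus A).
\end{equation}
\end{lemma}

The second lemma adapts the rearrangement method of law-invariant optimization
\cite{dybvig,schied} to measures with a singular part.

\begin{lemma}\label{L2}
The measure $P_{C,S}$ is a probability measure with $\D(P_{C,S}\|Q)\le\D[C]$ and
\begin{equation}
\Rz(P_{C,S})=m+\int_0^\infty\big(1-C(F(t))\big)\dd t+C(0)\big(\Rz(S)-m\big).
\end{equation}
\end{lemma}

The third lemma supplies compactness, although $\M$ is not compact and $\Lz$ is not
semicontinuous. Write $C_k\to C$ for pointwise convergence on $(0,1]$. The origin is
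excluded so that mass concentrating on sets of vanishing $Q$-measure becomes singular
mass in the limit.

\begin{lemma}\label{L3}
Every sequence in $\Cs$ has a subsequence that converges to an element of $\Cs$. If
$C_k\to C$, then:
\begin{itemize}
\item[(a)] $\limsup_kC_k(u_k)\le C(u)$ whenever $u_k\to u$ in $[0,1]$;
\item[(b)] $j_F(C)\le\liminf_kj_{F_k}(C_k)$ whenever the distribution functions $F_k$
converge to $F$ almost everywhere.
\end{itemize}
\end{lemma}

Appendix~\ref{AppA} proves Lemmas~\ref{L1} and~\ref{L2}, and Appendix~\ref{AppB} proves
Lemma~\ref{L3}.

\begin{IEEEproof}[Proof of Theorem~\ref{T1}]
Lemma~\ref{L3}, applied to a minimizing sequence with $F_k=F$, shows that
$\Cs^\star\ne\emptyset$. Since $\Rz(P)=m+\int_0^\infty P(\Lz>m+t)\dd t$,
Lemma~\ref{L1} gives
\begin{equation}\label{EqSplit}
\J(P)=m+j_F(C_P)+\int_0^\infty\big(C_P(F(t))-P(\Lz\le m+t)\big)\dd t ,
\end{equation}
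with a nonnegative integrand. Thus $\inf\J\ge m+\min j_F$. For $C\in\Cs^\star$,
Lemma~\ref{L2} gives
\[
\J(P_{C,S})\le m+\min j_F+C(0)\big(\Rz(S)-m\big).
\]
A point mass $S$ makes $\Rz(S)-m$ as small as desired. This proves the formula for
$\inf\J$, and also (b).

The infimum is finite. Hence, by \eqref{EqSplit}, $P$ is a solution if and only if
$C_P\in\Cs^\star$ and the integrand vanishes almost everywhere. The integrand is
right-continuous, so the latter condition is \eqref{EqAlign}. Comparing \eqref{EqAlign}
at $t=0$ with \eqref{EqNP} at $A=\T$ yields $P_s(\M\setminus\T)=0$. This proves (a).

Sufficiency in (c) follows from (b). Conversely, if $\T=\emptyset$ and $P$ is a
solution, then (a) gives $C_P\in\Cs^\star$ and $C_P(0)=P_s(\M)=0$.
\end{IEEEproof}

\section{The Normalization Function}\label{SecNorm}

For the divergence $\D_f$ in \eqref{EqDf}, the solutions are determined by one scalar.
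This section extends the normalization function of \cite{source,fdr} to every $f$ and
every $\lambda>0$. Let $f'_\pm$ be the one-sided derivatives of $f$ and, with
$\inf\emptyset=\infty$, let
\begin{equation}
u_-(y)=\inf\{u>0:f'_+(u)\ge y\},\qquad u_+(y)=\inf\{u>0:f'_+(u)>y\}.
\end{equation}
The minimizers of $u\mapsto f(u)-yu$ on $[0,\infty)$ are the finite points of
$[u_-(y),u_+(y)]$. Define
\begin{equation}
\beta_0=-m-\lambda\kappa\in[-\infty,\infty),\qquad
N_\pm(b)=\int u_\pm\Big(-\frac{b+\Lz}{\lambda}\Big)\dd Q .
\end{equation}
The \emph{normalization function} maps $\lambda$ to
\begin{equation}\label{EqBeta}
\beta=\min\{b\in\mathbb{R}:\ b\ge\beta_0,\ N_-(b)\le1\}.
\end{equation}

\begin{theorem}\label{T2}
Let $\D=\D_f$. The minimum in \eqref{EqBeta} is attained, and the following hold.
\begin{itemize}
\item[(a)] A probability measure $P=gQ+P_s$ solves \eqref{EqOP} if and only if
\begin{equation}\label{EqKKT}
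u_-\Big(-\frac{\beta+\Lz}{\lambda}\Big)\le g\le u_+\Big(-\frac{\beta+\Lz}{\lambda}\Big)
\quad Q\text{-almost everywhere},
\end{equation}
and either $P_s=0$, or $\beta=\beta_0$ and $P_s$ is concentrated on $\T$.
\item[(b)] A solution exists if and only if $\T\ne\emptyset$, or $\kappa=\infty$, or
\begin{equation}\label{EqExist}
\int u_+\Big(\kappa-\frac{\Lz-m}{\lambda}\Big)\dd Q\ge1 .
\end{equation}
\item[(c)] Suppose that the domain is restricted to $P\ll Q$, as in \cite{fdr}. Replace
$m$, in $\beta_0$ and in \eqref{EqExist}, by the $Q$-essential infimum of $\Lz$. Then
the solutions are the probability densities that satisfy \eqref{EqKKT}, and one exists
if and only if $\kappa=\infty$ or \eqref{EqExist} holds.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppC}, which follows the usual Lagrangian approach
\cite{borwein,agrawal,terjek}.
\end{IEEEproof}

Part (c) covers total variation, $f(u)=|u-1|$, which is singled out as unresolved in
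\cite{fdr}. A solution with $P\ll Q$ exists if and only if $\Lz$ equals its essential
infimum on a set of positive $Q$-measure, or exceeds it by at most $2\lambda$ almost
surely.

For Type-II regularization, define the critical factor
\begin{equation}
\lambda_c=\Big(\int\frac{\mathrm{d}Q}{\Lz-m}\Big)^{-1}\in[0,\infty).
\end{equation}
Here $m$ is the infimum over all of $\M$, and not only over the support of $Q$.

\begin{corollary}\label{C1}
The Type-II objective is finite for some $P$ if and only if
$\int\log(1+\Lz)\dd Q<\infty$. In that case:
\begin{itemize}
\item[(a)] If $\lambda\ge\lambda_c$, the solution is unique and equals
$\frac{\lambda}{\beta+\Lz}Q$, where $\beta\ge-m$ normalizes this measure.
\item[(b)] If $\lambda<\lambda_c$, then $\beta=-m$ and the solutions are exactly the
measures
\begin{equation}
\frac{\lambda}{\Lz-m}\,Q+\Big(1-\frac{\lambda}{\lambda_c}\Big)S,\qquad
S\in\triangle(\M),\ S(\T)=1 .
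\end{equation}
In particular, there is no solution if $\T=\emptyset$.
\end{itemize}
Every solution satisfies $\Rz(P)=\lambda-\beta\le m+\lambda$.
\end{corollary}
\begin{IEEEproof}
For $f=-\log$, one has $\kappa=0$ and $\beta_0=-m$. Also $u_\pm(y)=-1/y$ for $y<0$ and
$u_\pm(y)=\infty$ otherwise. Thus $N_-=N_+$ and $N_\pm(\beta_0)=\lambda/\lambda_c$, and
(a) and (b) follow from Theorem~\ref{T2}. By \eqref{EqValue}, the infimum is
$\lambda-\beta+\lambda\int\log((\beta+\Lz)/\lambda)\dd Q$, which gives the finiteness
criterion. The last claim follows from $\int(\beta+\Lz)\dd P=\lambda$.
\end{IEEEproof}

The formula in \cite[Thm.~1]{source} is therefore valid precisely when
$\lambda\ge\lambda_c$. Below $\lambda_c$, every solution has a singular part and so
solves no Type-I problem with reference $Q$. The reduction from Type-II to Type-I in
\cite[Thm.~3]{source} is thus limited to the same range. Case (b) can also occur when
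$Q$ has full support. In Example~1 of \cite{source}, $\lambda_c=1/2$, and for
$\lambda<1/2$ the unique solution has an atom of mass $1-2\lambda$ at the origin.

\section{Properties of the Solution}\label{SecProp}

\subsection{Support Collapse and Generalization}

A \emph{bounded instance} consists of a set $\M$ of any dimension, a reference measure
$Q$, a data space with a data distribution, and a loss with values in $[0,1]$. Let
$Z=(Z_1,\dots,Z_n)$ be independent data points with that distribution, and let
$\mu(\theta)=\E\,\ell(\theta,Z_1)$ be the population risk.

\begin{definition}
Fix $\D$ and $\lambda$. The \emph{escape mass} $s(\lambda)$ is the supremum of
$P_s(\M)$ over all bounded instances, datasets, and solutions $P$ to \eqref{EqOP}. The
\emph{worst-case generalization gap} is
\begin{equation}\label{EqGap}
\G_n(\lambda)=\sup\ \E\int(\mu-\Lz_Z)\dd P_Z ,
\end{equation}
where the supremum is over all bounded instances and all Markov kernels $z\mapsto P_z$
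such that $P_z$ solves \eqref{EqOP} for every $z$.
\end{definition}

\begin{theorem}\label{T3}
Let $\D$ be a monotone divergence. For every $\lambda>0$, some solution of a bounded
instance places mass $s(\lambda)$ outside the support of $Q$, and
\begin{equation}\label{EqMain}
\lim_{n\to\infty}\G_n(\lambda)=\inf_n\G_n(\lambda)=s(\lambda).
\end{equation}
The function $s$ is nonincreasing. Let $\lambda_\D=\sup\{\lambda:s(\lambda)>0\}$, with
$\sup\emptyset=0$. The following statements are all true if $\lambda>\lambda_\D$ and
all false if $\lambda<\lambda_\D$:
\begin{itemize}
\item[(i)] For every bounded instance and dataset, \eqref{EqOP} has a solution.
\item[(ii)] For every bounded instance and dataset, all solutions are concentrated on
the support of $Q$.
\item[(iii)] $\G_n(\lambda)\to0$ as $n\to\infty$.
\end{itemize}
Finally, $\lambda_\D=0$ if and only if $\D(P\|Q)=\infty$ whenever $P\not\ll Q$.
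\end{theorem}

The difficulty in \eqref{EqMain} is the upper bound. An absolutely continuous solution
can still overfit, by concentrating on a set of tiny $Q$-measure. The next lemma shows
that, in the limit, such a set cannot receive more mass than can escape altogether in
some other instance. Let $\Ks_\lambda$ be the set of curves that minimize $j_F$ for the
distribution function $F$ of some probability measure on $[0,1]$, and let
$\omega(\epsilon)=\sup_{C\in\Ks_\lambda}C(\epsilon)$.

\begin{lemma}\label{L4}
There exists $C^\star\in\Ks_\lambda$ such that
$C^\star(0)=\omega(0)=\lim_{\epsilon\downarrow0}\omega(\epsilon)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppB}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T3}]
Let $C^\star$ be as in Lemma~\ref{L4}, and let $F$ be a distribution function on
$[0,1]$ for which it minimizes $j_F$. By Theorem~\ref{T1}(a), every solution of a
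bounded instance has its Lorenz curve in $\Ks_\lambda$. Hence
$s(\lambda)\le C^\star(0)$.

\emph{Lower bound.} Consider the following variant of the standard memorization
example. The data are uniform on $[0,1]$, and
$\M=([0,1]\times\{0\}^n)\cup(\{2\}\times[0,1]^n)$. The model $(t,0)$ has loss $t$ at
every data point. The model $(2,w)$ has loss $0$ at $w_1,\dots,w_n$ and loss $1$
elsewhere. The measure $Q$ is carried by the first component, and under it $t$ has
distribution function $F$.

For every dataset $z$, one has $m=0$ and $(2,z)\in\T$. By Theorem~\ref{T1}(b),
\[
P_z=g_{C^\star}Q+C^\star(0)\,\delta_{(2,z)}
\]
is a solution. It places mass $C^\star(0)$ outside the support of $Q$, so
$s(\lambda)=C^\star(0)=\omega(0)$. The function $\mu-\Lz_z$ is $0$ on the first
component and $1$ at $(2,z)$. Thus $\G_n(\lambda)\ge s(\lambda)$ for every $n$.

\emph{Upper bound.} Fix a bounded instance and $\eta,\epsilon\in(0,1)$, and let
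$A_z=\{\theta:\mu(\theta)-\Lz_z(\theta)>\eta\}$. Hoeffding's inequality and Fubini's
theorem give $\E\,Q(A_Z)\le e^{-2n\eta^2}$. If $Q(A_z)\le\epsilon$, then \eqref{EqNP}
gives $P_z(A_z)\le\omega(\epsilon)$. Since $\int(\mu-\Lz_z)\dd P_z\le\eta+P_z(A_z)$,
Markov's inequality yields
\begin{equation}
\G_n(\lambda)\le\eta+\omega(\epsilon)+\epsilon^{-1}e^{-2n\eta^2}.
\end{equation}
Let $n\to\infty$ and then $\eta,\epsilon\to0$. By Lemma~\ref{L4}, this proves
\eqref{EqMain}.

\emph{The threshold.} Let $a\in(0,1)$. Let $\tilde F$ be the distribution function of
$1-a+aX$, where $X$ has distribution function $F$. Let $\tilde\jmath$ be the functional
\eqref{Eqj} for $\tilde F$ and the factor $a\lambda$. A change of variables gives
\[
\tilde\jmath(C)=(1-a)\big(1-C(0)\big)+a\,j_F(C).
\]
Any minimizer $C$ of $\tilde\jmath$ satisfies
$\tilde\jmath(C)\le\tilde\jmath(C^\star)<\infty$ and $j_F(C)\ge j_F(C^\star)$.
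Therefore $C(0)\ge C^\star(0)$, and so $s(a\lambda)\ge s(\lambda)$.

Suppose that $s(\lambda)>0$. Take $\M=(0,1]$, the loss $\ell(\theta,\cdot)=\theta$, and
$Q$ with distribution function $\tilde F$. Then $m=0$, $\T=\emptyset$, and every
minimizer of $\tilde\jmath$ has $C(0)>0$. By Theorem~\ref{T1}(c), there is no solution
for the factor $a\lambda$. Thus (i) fails below $\lambda_\D$. Above $\lambda_\D$, every
curve in $\Ks_\lambda$ vanishes at the origin, so Theorem~\ref{T1}(c) gives (i). By the
first two steps, each of (ii) and (iii) is equivalent to $s(\lambda)=0$.

If $\D(P\|Q)=\infty$ whenever $P\not\ll Q$, then $s\equiv0$. Otherwise,
Lemma~\ref{L1} provides $C\in\Cs$ with $C(0)>0$ and $\D[C]<\infty$. For the
distribution function $F_1$ of $\delta_1$ and small $\lambda$, one has
$j_{F_1}(C)=1-C(0)+\lambda\D[C]<1$. On the other hand, $j_{F_1}\ge1$ on curves that
vanish at the origin. Hence $s(\lambda)>0$ and $\lambda_\D>0$.
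\end{IEEEproof}

\begin{corollary}\label{C2}
For $\D_f$ with $\kappa=\infty$, the escape mass is zero. For $\D_f$ with
$\kappa<\infty$,
\begin{equation}
s(\lambda)=\big(1-u_-(\kappa-1/\lambda)\big)^+,\qquad
\lambda_{\D_f}=\frac{1}{\kappa-f'_-(1)} .
\end{equation}
For the R\'enyi divergence $\frac{1}{\alpha-1}\log\int g^\alpha\dd Q$ of order
$\alpha\in(0,1)$, the escape mass is $\big(1-\lambda\alpha/(1-\alpha)\big)^+$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{AppD}.
\end{IEEEproof}

Some particular cases are listed below.
\begin{center}
\begin{tabular}{lcc}
\hline
Regularizer & $s(\lambda)=\lim_n\G_n(\lambda)$ & $\lambda_\D$\\
\hline
Type-I, $f(u)=u\log u$ & $0$ & $0$\\
Type-II, $f(u)=-\log u$ & $(1-\lambda)^+$ & $1$\\
Hellinger, $f(u)=(1-\sqrt u)^2$ & $(1-\lambda^2)^+$ & $1$\\
Total variation, $f(u)=|u-1|$ & $\mathbf{1}\{\lambda\le1/2\}$ & $1/2$\\
R\'enyi of order $\alpha\in(0,1)$ & $(1-\lambda\alpha/(1-\alpha))^+$ & $(1-\alpha)/\alpha$\\
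\hline
\end{tabular}
\end{center}

\subsection{The Generalization Gap of Type-II Regularization}

For Type-II regularization, the transition in Theorem~\ref{T3} can be resolved at the
scale $1/n$.

\begin{theorem}\label{T4}
Let $\D(P\|Q)=\KL(Q\|P)$. For every $n$,
\begin{equation}\label{EqFinite}
\G_n(\lambda)\le\frac{1}{\sqrt2\,n\lambda}\quad(\lambda\ge1),\qquad
1-\lambda\le\G_n(\lambda)\le1-\lambda+\frac{\lambda}{\sqrt2\,n}\quad(\lambda<1).
\end{equation}
Moreover, as $n\to\infty$ and uniformly in $\lambda>0$,
\begin{equation}\label{EqSharp}
\G_n(\lambda)=(1+o(1))\max\Big\{1-\lambda,\ \frac{1}{4n\max\{1,\lambda\}}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppE}.
\end{IEEEproof}

Theorem~\ref{T4} quantifies the asymmetry of the relative entropy. The Type-I gap is
$O(1/(n\lambda))$ for every $\lambda$. The Type-II gap has that order down to and
including $\lambda=1$, even though at $\lambda=1$ the optimal densities admit no uniform
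bound. For any fixed $\lambda<1$, no amount of data makes it vanish in the worst case.

\section{Final Remarks}\label{SecFinal}

Regularization by a monotone divergence reduces to a minimization over concave curves,
which always has a solution and is explicit for $f$-divergences. The height of an
optimal curve at the origin is the mass that bypasses the reference measure. Collapse
into the support of $Q$ holds for all $\lambda$ only when the divergence forbids
singular parts by definition. Every other monotone divergence, the reverse relative
entropy among them, lets the data select models outside that support once
$\lambda<\lambda_\D$. The limiting worst-case gap is then exactly the escape mass. These
are worst-case statements for bounded losses, and they do not preclude generalization on
a particular model class of limited capacity.

\appendices

\section{Proof of Lemmas~\ref{L1} and~\ref{L2}}\label{AppA}

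Let $\phi:\M\to\mathbb{R}$ be measurable, with distribution function $H$ under $Q$. Let
$\Theta\sim Q$ and $\xi\sim U$ be independent, and set
\[
V=(1-\xi)H(\phi(\Theta)^-)+\xi H(\phi(\Theta)).
\]
This is the distributional transform \cite{ruschendorf}. It satisfies $V\sim U$ and
$\phi(\Theta)=H^{-1}(V)$ almost surely, where $H^{-1}(u)=\inf\{t:H(t)\ge u\}$. In
particular, the events $\{\phi(\Theta)\le t\}$ and $\{V\le H(t)\}$ agree almost surely.

Given $S\in\triangle(\M)$, let $K$ be the kernel from $[0,1]$ to $\M$ that sends $0$ to
$S$ and sends $u>0$ to the conditional law of $\Theta$ given $V=u$. Then, for
$C\in\Cs$,
\begin{equation}\label{EqKernel}
UK=Q,\qquad \nu_CK=C(0)S+\E[C'(V)\mid\Theta=\cdot\,]\,Q,\qquad
\D(\nu_CK\|Q)\le\D[C].
\end{equation}

For Lemma~\ref{L2}, take $\phi=\Lz-m$. Then $\nu_CK=P_{C,S}$, which proves the first two
claims. For $t\ge0$,
\[
\int_{\{\Lz>m+t\}}g_C\dd Q=\E\big[C'(V)\mathbf{1}\{V>F(t)\}\big]=1-C(F(t)).
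\]
Adding $C(0)S(\Lz>m+t)$ and integrating over $t$ gives the formula for $\Rz(P_{C,S})$.

For Lemma~\ref{L1}, take $\phi=-g$, so that $g(\Theta)=\gamma(V)$ almost surely. Take
$S=P_s/P_s(\M)$, or any $S$ if $P_s=0$. Then $\nu_{C_P}K=P$, and \eqref{EqKernel} gives
$\D(P\|Q)\le\D[C_P]$. For the reverse inequality, let $\mathcal{N}$ be a $Q$-null set
carrying $P_s$. Consider the kernel that sends $\theta\in\mathcal{N}$ to $\delta_0$ and
sends $\theta\notin\mathcal{N}$ to the law of $V$ given $\Theta=\theta$. It maps $Q$ to
$U$ and $P$ to $\nu_{C_P}$. Hence $\D[C_P]\le\D(P\|Q)$.

Finally, the function $\psi(u)=\Pr(\Theta\in A\mid V=u)$ takes values in $[0,1]$ and has
integral $Q(A)$. Since $\gamma$ is nonincreasing,
\[
\int_Ag\dd Q=\int_0^1\gamma\psi\dd U\le\int_0^{Q(A)}\gamma\dd U=C_P(Q(A))-P_s(\M).
\]
Adding $P_s(A)$ gives \eqref{EqNP}.\hfill\IEEEQED

\section{Proof of Lemmas~\ref{L3} and~\ref{L4}}\label{AppB}

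\subsection{Lemma~\ref{L3}}

By Helly's selection theorem, a subsequence converges pointwise on $(0,1]$ to a concave
nondecreasing function $C$ with $u\le C(u)\le1$. Such a function is continuous on
$(0,1]$. Setting $C(0)=C(0^+)$ gives $C\in\Cs$.

Claim (a) is trivial for $u=1$. If $u<u'\le1$, then
$\limsup_kC_k(u_k)\le\lim_kC_k(u')=C(u')$, and it suffices to let $u'\downarrow u$.

For (b), claim (a) and Fatou's lemma handle the integral in \eqref{Eqj}. It remains to
show that $\D[C]\le\liminf_k\D[C_k]$. For $\epsilon\in(0,1)$, let $\nu^\epsilon$ be the
image of a measure $\nu$ under the map that sends $[0,\epsilon]$ to $0$ and fixes
$(\epsilon,1]$. By concavity, $C_k'\to C'$ almost everywhere, and
$0\le C_k'\le1/\epsilon$ on $(\epsilon,1)$. Thus
$\nu_{C_k}^\epsilon\to\nu_C^\epsilon$ in total variation. Properties (c) and (b) of
Definition~\ref{DefD} give
\[
\D(\nu_C^\epsilon\|U^\epsilon)\le\liminf_k\D(\nu_{C_k}^\epsilon\|U^\epsilon)
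\le\liminf_k\D[C_k].
\]
As $\epsilon\downarrow0$, both $\nu_C^\epsilon\to\nu_C$ and $U^\epsilon\to U$ in total
variation. A second use of property (c) proves the claim.\hfill\IEEEQED

\subsection{Lemma~\ref{L4}}

Choose $C_k\in\Ks_\lambda$ with $C_k(1/k)\ge\omega(1/k)-1/k$, and choose $F_k$ such that
$C_k$ minimizes $j_{F_k}$. Along a subsequence, $C_k\to C^\star\in\Cs$, and $F_k$
converges weakly, hence almost everywhere, to the distribution function $F$ of a
probability measure on $[0,1]$. For these distribution functions, the integrand in
\eqref{Eqj} vanishes when $t\ge1$. For every $C\in\Cs$,
\[
j_F(C^\star)\le\liminf_kj_{F_k}(C_k)\le\lim_kj_{F_k}(C)=j_F(C).
\]
The first step is Lemma~\ref{L3}(b). The last uses bounded convergence and the
continuity of $C$ on the closed interval $[0,1]$. Therefore $C^\star\in\Ks_\lambda$.
Since $\omega$ is nondecreasing, Lemma~\ref{L3}(a) gives
\[
\omega(0^+)\le\limsup_kC_k(1/k)\le C^\star(0)\le\omega(0)\le\omega(0^+).
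\]
All these quantities are thus equal.\hfill\IEEEQED

\section{Proof of Theorem~\ref{T2}}\label{AppC}

\emph{The multiplier.} The function $u_-$ is nondecreasing and left-continuous, and its
right limit is $u_+$. It is finite on $(-\infty,\kappa)$, tends to $0$ at $-\infty$, and
tends to $\infty$ at $+\infty$. For $b>\beta_0$, the integrand of $N_-(b)$ is at most
$u_-(-(b+m)/\lambda)<\infty$. Hence $N_-(b)\to0$ as $b\to\infty$. By monotone
convergence, $N_-$ is right-continuous and tends to $\infty$ as $b\to-\infty$. Since
$N_-$ is nonincreasing, the minimum in \eqref{EqBeta} is attained.

If $\beta>\beta_0$, then $N_-(b)>1$ for $b\in(\beta_0,\beta)$. Letting $b\uparrow\beta$
and using bounded convergence shows that
\begin{equation}\label{EqImp}
\beta>\beta_0\ \Longrightarrow\ N_+(\beta)\ge1 .
\end{equation}

\emph{A lower bound.} Write $g_\pm=u_\pm(-(\beta+\Lz)/\lambda)$. Since
$\int g_-\dd Q\le1$, the function $g_-$ is finite almost everywhere. Every
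$P\in\triangle(\M)$ satisfies
\[
\J(P)+\beta=\int\big[(\beta+\Lz)g+\lambda f(g)\big]\dd Q
+\int\big[(\Lz-m)+(\beta-\beta_0)\big]\dd P_s .
\]
The first integrand has an integrable negative part, because $f$ has an affine minorant.
It is minimized pointwise exactly when $g_-\le g\le g_+$. The second integrand is
nonnegative. Therefore
\begin{equation}\label{EqValue}
\J(P)\ge\Lambda:=\int\big[(\beta+\Lz)g_-+\lambda f(g_-)\big]\dd Q-\beta\in(-\infty,\infty].
\end{equation}
When $\Lambda$ is finite, equality holds if and only if $P$ meets the conditions in (a).

\emph{The bound is the infimum.} Suppose that $N_+(\beta)\ge1$. As $t$ runs over
$[0,\infty]$, the integral of $\min\{g_+,g_-+t\}$ varies continuously from $N_-(\beta)$
to $N_+(\beta)$. Some $t$ thus gives a probability density satisfying \eqref{EqKKT},
whose objective value is $\Lambda$.

Suppose instead that $N_+(\beta)<1$. By \eqref{EqImp}, $\beta=\beta_0$, and so
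$\kappa<\infty$. For $\eta>0$, let $S$ be a probability measure on
$\{\Lz\le m+\eta\}$, and let $P=g_-Q+\sigma S$ with $\sigma=1-N_-(\beta)$. Since
$f(u+t)\le f(u)+\kappa t$ for $u,t\ge0$,
\[
\J(P)\le\int\big[\Lz g_-+\lambda f(g_-)\big]\dd Q+\sigma(m+\eta+\lambda\kappa)
=\Lambda+\sigma\eta .
\]
In both cases $\inf\J=\Lambda$. The standing assumption makes $\Lambda$ finite, which
proves (a).

\emph{Existence.} If $N_+(\beta)\ge1$, a solution was constructed above. If
$N_+(\beta)<1$, then \eqref{EqKKT} forces $P_s\neq0$, so by (a) a solution exists if and
only if $\T\ne\emptyset$. When $\kappa=\infty$, \eqref{EqImp} gives $N_+(\beta)\ge1$.
When $\kappa<\infty$, \eqref{EqImp} and the monotonicity of $N_+$ show that
$N_+(\beta)\ge1$ is equivalent to $N_+(\beta_0)\ge1$, which is \eqref{EqExist}. This
proves (b).

\emph{The restricted domain.} Let $m_Q$ be the $Q$-essential infimum of $\Lz$. The
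restricted objective is finite somewhere. Indeed, if $\J(P)<\infty$ and $P_s\ne0$, then
$\kappa<\infty$, and replacing $P_s$ by $P_s(\M)Q(\cdot\mid\Lz\le m_Q+1)$ keeps $\J$
finite. Now repeat the argument with $m_Q$ in place of $m$, with $P_s=0$, and with
$S=Q(\cdot\mid\Lz\le m_Q+\eta)$. Only the inequality $\Lz\ge m_Q$ almost everywhere is
needed. When $N_+(\beta)<1$, no probability density satisfies \eqref{EqKKT}. This proves
(c).\hfill\IEEEQED

\section{Proof of Corollary~\ref{C2}}\label{AppD}

The case $\kappa=\infty$ is immediate, so let $\kappa<\infty$. If a solution of a
bounded instance has $P_s\ne0$, then Theorem~\ref{T2} gives $\beta=\beta_0$ and
\[
g\ge u_-\big(\kappa-(\Lz-m)/\lambda\big)\ge u_-(\kappa-1/\lambda)=:p .
\]
Hence $s(\lambda)\le(1-p)^+$. If $p<1$, take $\M$, $\Lz$, and $Q$ as in
Example~\ref{Ex}. Then $N_-(\beta_0)=p$, so $\beta=\beta_0$ and
$p\delta_1+(1-p)\delta_0$ is a solution. The value of $\lambda_{\D_f}$ follows because
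$u_-(y)<1$ for $y<f'_-(1)$ and $u_-(y)\ge1$ for $y>f'_-(1)$.

For the R\'enyi divergence, let $\lambda'=\lambda\alpha/(1-\alpha)$, and let $P$ be a
solution with $\sigma=P_s(\M)>0$. Its divergence is finite, so $\sigma<1$. By
Theorem~\ref{T1}, $P_s$ is concentrated on $\T$. For $c$ near $1$, the probability
measure $cgQ+(1-c(1-\sigma))P_s/\sigma$ has objective value
\[
\J(P)+(c-1)\int(\Lz-m)g\dd Q-\lambda'\log c .
\]
Stationarity at $c=1$ gives $\lambda'=\int(\Lz-m)g\dd Q\le1-\sigma$. Conversely, in the
setting of Example~\ref{Ex}, the objective at $p\delta_1+(1-p)\delta_0$ is
$p-\lambda'\log p$. It is minimized at $p=\min\{1,\lambda'\}$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{T4}}\label{AppE}

\subsection{Moments of the Optimal Density}

\begin{lemma}\label{L5}
Let $\lambda\ge1$ and let $L:\M\to[0,1]$ be measurable. The Type-II solution for the
risk $L$ has a density $g=\lambda/(\beta+L)$, and
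\begin{equation}
Lg\le1,\qquad \int g^2\dd Q\le2,\qquad \int L(1-L)g^2\dd Q\le\frac14 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Here $\lambda_c\le1$, so Corollary~\ref{C1}(a) applies. Let
$r=\int Lg\dd Q=\lambda-\beta$. Since $r\le1$, one has $\beta\ge\lambda-1\ge0$. Thus
$\lambda L\le\lambda-1+L\le\beta+L$, which is the first claim. If $\beta=0$, then
$r=\lambda=1$ and $L=g=1$ almost everywhere, so the other claims hold. If $\beta>0$,
then $g$ is bounded, and
\[
Lg=r-\beta(g-1),\qquad (1-L)g=1-r+(1+\beta)(g-1).
\]
Multiplying and integrating gives
\[
0\le\int L(1-L)g^2\dd Q=r(1-r)-\beta(1+\beta)\int(g-1)^2\dd Q .
\]
This proves the third claim. Since $1-r=1-\lambda+\beta\le\beta$, it also gives
$\int(g-1)^2\dd Q\le1$, which is the second.
\end{IEEEproof}

\subsection{Upper Bounds for $\lambda\ge1$}

Fix a bounded instance, and let $\Gamma_\lambda$ be its expected gap in \eqref{EqGap}.
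Let $g=\lambda/(\beta+\Lz_Z)$ and $w=\lambda/(b+\mu)$ be the optimal densities for the
risks $\Lz_Z$ and $\mu$. Lemma~\ref{L5} applies to both, and $w$ is deterministic. Put
$h=\mu-\Lz_Z$, $v=\mu(1-\mu)$, and $c=\beta-b$. Then
\[
g-w=gw(h-c)/\lambda,\qquad\text{and hence}\qquad\int gw(h-c)\dd Q=0 .
\]
Since $\E\int hw\dd Q=0$ and $\int(g-w)\dd Q=0$, one has
$\Gamma_\lambda=\E\int(h-c)(g-w)\dd Q$. The constant $c$ is the mean of $h$ under the
weight $gw$, and therefore
\begin{equation}\label{EqKey}
\lambda\Gamma_\lambda=\lambda^2\,\E\int\frac{(g-w)^2}{gw}\dd Q
=\E\int(h-c)^2gw\dd Q\le\E\int h^2gw\dd Q .
\end{equation}

For fixed $\theta$, $h(\theta)$ is an average of $n$ independent centered variables.
Each has range of length at most $1$, and second and fourth moments at most
$v\le1/4$. Thus
\[
\E h^2\le\frac vn,\qquad \E h^4\le\frac{v+3(n-1)v^2}{n^3}\le\frac{v}{n^2},\qquad
\E h^8\le\frac3{n^4},
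\]
where the last bound is obtained by integrating Hoeffding's inequality. The
Cauchy--Schwarz inequality, \eqref{EqKey}, and Lemma~\ref{L5} give
\begin{equation}\label{EqCS}
\lambda\Gamma_\lambda\le\Big(2\int\E[h^4]\,w^2\dd Q\Big)^{1/2}\le\frac1{\sqrt2\,n}.
\end{equation}
This is the first bound in \eqref{EqFinite}. Let $\rho=\int(1-\mu)\dd Q$. Since
$\mu w\le1$, one has $v^2w^2\le1-\mu$. The first inequality in \eqref{EqCS} then also
gives
\begin{equation}\label{EqRho}
\Gamma_1\le\frac1n\Big(\frac1{2n}+6\rho\Big)^{1/2}.
\end{equation}

To obtain the leading constant, let $W=n^{1/3}$ and $B=\{w\le W\}$. Outside $B$, one has
$v\le\mu\le1/W$. Arguing as in \eqref{EqCS},
\[
\E\int_{\M\setminus B}h^2gw\dd Q\le\frac1n\Big(\frac1{2n}+\frac3{2W}\Big)^{1/2}
\le\sqrt2\,n^{-7/6}.
\]
On $B$, write $h^2gw=h^2w^2+h^2w(g-w)$. The first term contributes at most
$\frac1n\int vw^2\dd Q\le\frac1{4n}$. For the second, note that
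\[
\E\int_Bh^4w^3g\dd Q\le W^2\Big(\int\E[h^8]w^2\dd Q\Big)^{1/2}
\Big(\E\int g^2\dd Q\Big)^{1/2}\le\frac{4W^2}{n^2}.
\]
Also, $\E\int(g-w)^2/(gw)\dd Q\le1/n$ by \eqref{EqKey} and \eqref{EqCS}. By the
Cauchy--Schwarz inequality, the second term contributes at most
$2Wn^{-3/2}=2n^{-7/6}$. Altogether,
\begin{equation}\label{EqUp}
\lambda\Gamma_\lambda\le\frac1{4n}+4n^{-7/6}\qquad(\lambda\ge1).
\end{equation}

\subsection{Upper Bounds for $\lambda<1$}

Let $\epsilon=1-\lambda$. Let $P^\lambda_z$ and $P^1_z$ be solutions for the factors
$\lambda$ and $1$, with multipliers $\beta_\lambda$ and $\beta_1$. The set in
\eqref{EqBeta} is $\{b\ge-m:\lambda\int(b+\Lz_z)^{-1}\dd Q\le1\}$, which grows as
$\lambda$ decreases. Hence $\beta_\lambda\le\beta_1$, and so
$P^\lambda_z\ge\lambda P_z^1$. It follows that $P_z^\lambda=\lambda P_z^1+\epsilon S_z$
for a probability measure $S_z$, and
\begin{equation}\label{EqMix}
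\Gamma_\lambda=\lambda\Gamma_1+\epsilon\,\E\int h\dd S_Z .
\end{equation}
Since $h\le1$, \eqref{EqCS} and \eqref{EqMix} give the remaining upper bound in
\eqref{EqFinite}.

For the upper bound in \eqref{EqSharp}, let $\tau=n^{-1/8}$ and distinguish three cases.
All error terms below depend only on $n$.

\emph{Case 1: $\epsilon\ge\tau$.} Then
$\Gamma_\lambda\le\epsilon+1/n\le(1+o(1))\epsilon$.

\emph{Case 2: $\rho\le3\tau$.} By \eqref{EqRho} and \eqref{EqMix},
$\Gamma_\lambda\le\epsilon+o(1/n)$.

\emph{Case 3: $\epsilon<\tau$ and $\rho>3\tau$.} The quantity $1-\Rz_Z(Q)$ is an average
of $n$ independent variables in $[0,1]$ with mean $\rho$. It is thus at least $2\tau$
outside an event of probability at most $e^{-2n\tau^2}$. Jensen's inequality applied to
$N_-(\beta_\lambda)\le1$ gives $\beta_\lambda\ge\lambda-\Rz_Z(Q)$. Outside that event,
therefore, $\tau\le\beta_\lambda\le\beta_1\le1$, and $P^\lambda_Z$ has no singular part.
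The measure $S_Z$ then has a density proportional to
\[
\frac{1}{(\beta_\lambda+\Lz_Z)(\beta_1+\Lz_Z)} .
\]
Both factors in the denominator lie in $[\tau,2]$, so this density is at most
$4/\tau^2$. Since $\E|h|\le1/(2\sqrt n)$,
\[
\E\int h\dd S_Z\le e^{-2n\tau^2}+\frac{2}{\tau^2\sqrt n}=o(1).
\]
By \eqref{EqUp} and \eqref{EqMix}, $\Gamma_\lambda\le(1+o(1))/(4n)+o(1)\epsilon$.

In each case, $\Gamma_\lambda\le(1+o(1))\max\{\epsilon,1/(4n)\}$.

\subsection{Lower Bounds}

Theorem~\ref{T3} and Corollary~\ref{C2} give $\G_n(\lambda)\ge1-\lambda$. This finishes
the proof of \eqref{EqFinite}, and of \eqref{EqSharp} for $\lambda\le3/4$.

For $\lambda>3/4$, let $\M=\mathcal{Z}=\{0,1\}$ with the zero-one loss, and let $Q$ and
the data be uniform. Then $\mu\equiv1/2$ and $\lambda_c=0$. The two empirical risks are
$1/2\pm X$, where $\E X^2=1/(4n)$ and $\E X^4\le1/(4n^2)$. By Corollary~\ref{C1}, the
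gap for a given dataset is $Y=1/2-\lambda+\beta$, and the normalization reads
\[
\frac\lambda2\Big(\frac1{\lambda+Y+X}+\frac1{\lambda+Y-X}\Big)=1,
\qquad\text{that is,}\qquad Y(\lambda+Y)=X^2 .
\]
Since $\lambda+Y>0$, it follows that $0\le Y\le X^2/\lambda$, and thus
$\lambda Y=X^2-Y^2\ge X^2-X^4/\lambda^2$. Taking expectations,
\[
\max\{1,\lambda\}\,\G_n(\lambda)\ge\lambda\,\E Y\ge\frac{1-2/n}{4n}.
\]
This establishes \eqref{EqSharp}.\hfill\IEEEQED

\end{document}
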